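# Universality of parameterized monotone variational inequalities without weak compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $Y$ be a closed convex set in a Banach space, some bounded part of which is not relatively weakly compact. We construct continuous monotone variational inequalities on $Y$, with a parameter in the right-hand side, that have exactly one solution for each parameter. Their approximate solutions reproduce any prescribed upper semicontinuous mapping, with nonempty closed values, from a compact metric space to the Hilbert cube. In particular, for every integer $d\ge0$ there is a family that has continuous approximate solutions along all continuous maps from a normal space $\Omega$ to its parameter set if and only if $\dim\Omega\le d$. Thus, among bounded closed convex sets, Georgiev's parametric variational principle does not extend beyond the weakly compact ones, even under unique solvability. We give an application to Nash equilibria.

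**Keywords** Variational inequality · Monotone operator · Continuous selection · Covering dimension

## 1 Preliminaries

Let $Y$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:Y\to E^*$. A point $z\in Y$ solves the variational inequality $(A,Y)$ if $\langle Az,z-y\rangle\le0$ for all $y\in Y$. Solutions exist when $A$ is monotone and continuous and $Y$ is weakly compact (see [3]). Unless we say otherwise, continuity refers to the norm topologies. We call $z\in Y$ an *$\varepsilon$-solution* if

$$\langle Az,z-y\rangle\le\varepsilon(1+\|z-y\|)\qquad\forall y\in Y. \tag{1}$$

Every solution $z$ of $(A+\Gamma,Y)$ with $\|\Gamma z\|\le\varepsilon$ satisfies (1), whatever the perturbation $\Gamma$ is. In the other direction, if $\|Az\|\le\varepsilon$, then $z$ is an exact solution after a constant perturbation of norm at most $\varepsilon$.

Georgiev [8, Theorem 2.1] stated a parametric Borwein–Preiss principle for equi-continuous families $A(x,\cdot)$ of monotone operators in Fréchet smooth spaces, with $x$ in a paracompact space. In place of weak compactness he assumed

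$$\inf_{z\in Y}\sup_{y\in Y}\langle A(x,y),z-y\rangle=0\qquad\text{for every }x. \tag{2}$$

For bounded $Y$ his conclusion implies:

**(P)** *For every $\varepsilon>0$, an $\varepsilon$-solution of $(A(x,\cdot),Y)$ can be chosen continuously in $x$.*

Parametric principles for convex functions can be found in [5, 7, 14].

Our first aim is to show that (P) fails on every bounded $Y$ that is not weakly compact, even if (2) is strengthened to unique solvability of every problem in the family. In fact, every approximate selection problem for a compact multivalued mapping into the Hilbert cube occurs among such families (Theorem 2.1). Our second aim is to show that the failure can begin in any prescribed dimension of the parameter space (Theorem 2.2), or at any prescribed number of opponents in a game (Theorem 3.1).

The closest earlier examples originate with Gossez [9, 10], who found on $\ell_1$ a coercive maximal monotone operator with non-dense range, and one whose range has nonconvex closure; see also [2]. Bueno and Svaiter [4] constructed an operator on $c_0$ that is not of type (D). Bauschke, Borwein, Wang and Yao [1] did so in all spaces containing $c_0$, $\ell_1$, the James space or its dual, and gave examples without the Brøndsted–Rockafellar property. Yang [15] recently used weighted triangular blocks to construct nonmaximal sums. These works treat particular classes of spaces and concern solvability or maximality. In our examples the nonreflexive space is arbitrary, every problem in the family is solvable, and the obstruction is topological.

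We borrow three ideas. Claim 1 below is a form of James's triangular criterion [11]. The positive triangular form in Claim 2 is the mechanism behind [1, 4, 9, 15]. The running maximum used there is Skorokhod's reflection formula [12], taken along a well-ordered set.

## 2 Main result

Throughout this section $Y\subset E$ is closed and convex and satisfies:

**(N)** *Some bounded subset of $Y$ is not relatively weakly compact.*

For example, $Y$ may be a nonreflexive space or its unit ball. Put $Q=[0,1]^{\mathbb N}$, and fix a metric inducing the product topology of $\mathbb R^{\mathbb N}$.

**Theorem 2.1** *Assume (N). Let $X$ be a nonempty compact metric space, and let $M\subset X\times Q$ be a closed set projecting onto $X$. Then there exist a continuous monotone operator $A:E\to E^*$, bounded on bounded sets, a homeomorphic embedding $b:X\to E^*$, and a continuous affine mapping $R:E\to\mathbb R^{\mathbb N}$ with the following properties.*

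*(a) For every $x\in X$, the inequality $(A-b(x),Y)$ has exactly one solution $v(x)$, and $Av(x)=b(x)$.*

*(b) For every $\varepsilon>0$ there is a continuous $G:X\times Q\to Y$ such that $RG(x,u)=u$ everywhere and*
$$\|AG(x,u)-b(x)\|<\varepsilon\qquad\forall(x,u)\in M.$$

*(c) For every $\delta>0$ there is $\varepsilon>0$ such that $\operatorname{dist}((x,Rz),M)<\delta$ whenever $x\in X$ and $z$ is an $\varepsilon$-solution of $(A-b(x),Y)$.*

Thus $G$ turns approximate selections of $M$ into approximate solutions, and $R$ does the reverse. The operator $A$ will be a linear operator plus a series of monotone "barriers". Each barrier excludes approximate solutions from one convex region.

*Proof* After a translation, we may assume $0\in Y$.

**Claim 1** *There are bounded sequences $e_n\in Y$ and $e_n^*,f_n\in E^*$ such that $e_n^*(e_m)=\delta_{nm}$, while $f_n(e_m)=1$ for $n\le m$ and $f_n(e_m)=0$ for $n>m$.*

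*Proof of Claim 1* By (N), the weak* closure of some bounded $Y_0\subset Y$ contains a point $x^{**}\notin E$. On the annihilator of any finite subset of $E$, the functional $x^{**}$ has norm at least $\operatorname{dist}(x^{**},E)>0$. We can therefore choose, alternately, uniformly bounded $\tilde f_n\in E^*$ and points $e_n\in Y_0$ with
$$x^{**}(\tilde f_n)=1,\qquad \tilde f_n(e_m)=0\ \ (m<n),\qquad |\tilde f_i(e_n)-1|\le2^{-n-2}\ \ (i\le n).$$
The matrix $\big((\tilde f_n-\tilde f_{n+1})(e_m)\big)_{n,m}$ differs from the identity by a matrix with absolute row sums at most $1/2$. The Neumann series gives an inverse $(c_{nk})$ with absolute row sums at most $2$. The required functionals are
$$e_n^*=\sum_kc_{nk}(\tilde f_k-\tilde f_{k+1}),\qquad f_n=\tilde f_n-\sum_{m\ge n}(\tilde f_n(e_m)-1)e_m^*.$$
This proves Claim 1.

Let $\Delta=\{\theta\in\ell_1:\theta\ge0,\ \sum\theta_n\le1\}$. The mapping $\theta\mapsto z=\sum\theta_ne_n$ takes $\Delta$ into $Y$, and $f_n(z)=\sum_{m\ge n}\theta_m$. It takes closed subsets of $\Delta$ to closed sets. Indeed, if the images $z_i$ converge, then the sequences $(f_n(z_i))_n$ converge in $c_0$. The coefficients then converge coordinatewise and have uniformly small tails, so they converge in $\ell_1$.

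*Encoding a selection of $M$.* We may assume $X\subset Q$. Take a continuous surjection $\gamma$ from the Cantor set $C\subset[0,1]$ onto $M$. Let $t(x)$ be the least $t\in C$ for which the first component of $\gamma(t)$ is $x$. By compactness, each set $\{x:t(x)\le r\}$ is closed.

Enumerate the rationals of $[0,1]$ as $r_1,r_2,\dots$. Choose continuous $\eta_k:X\to[0,1]$ that are positive exactly where $t(x)>r_k$, and put $\eta_0=0$. Define $s(x)=(s_k(x))_{k\ge0}$ by $s_k(x)=1$ if $\eta_k(x)>0$, and $s_k(x)=0$ otherwise.

Consider the cube $Q\times Q\times[0,1]^{\{0,1,\dots\}}$, with points $\zeta=(p,u,s)$. Let $Z$ be the closure of $\{(\gamma(t(x)),s(x)):x\in X\}$ in this cube. Every point of $Z$ has the form $(\gamma(t),s)$, where $s_k=1$ if $r_k<t$ and $s_k=0$ if $r_k>t$. Hence a point of $Z$ is determined by its component $s$.

Let $H$ be the closed convex hull of $Z\cup(M\times\{\mathbf 1\})$, where $\mathbf 1=(1,1,\dots)$. Then

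$$(p,u,s)\in H,\quad s_0=0,\quad s_k\in\{0,1\}\ \ \forall k\quad\Longrightarrow\quad(p,u,s)\in Z. \tag{3}$$

Indeed, such a point is the barycenter of a probability measure on the compact set $Z\cup(M\times\{\mathbf 1\})$. This measure is concentrated on the points with last component $s$. These lie in $Z$, so there is only one of them.

*A convex subset of $Y$.* Partition $\mathbb N$ into countably many cells: one singleton for each coordinate of the cube, infinite cells $N_0,N_1,\dots$, and one further infinite cell $N_\infty$. Give the cells positive weights with sum $1$. Rescale $e_n$ by the weight of its cell, and $e_n^*$ by the reciprocal of that weight.

The rescaled functionals assign coordinates to every $z\in E$. Write $(Pz,Rz,(\sigma_k(z))_{k\ge0})$ for the coordinates from the singletons, and $z_{k,0},z_{k,1},\dots$ for those from $N_k$. Let $e_{k,j}$ be the rescaled vectors from $N_k$. Let $J\zeta$ be the combination of the rescaled singleton vectors with coefficients $\zeta$. Then $J$ is continuous on the cube, and $Y$ contains every vector

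$$J\zeta+\sum_{k\le\infty}\sum_{j\ge0}z_{k,j}e_{k,j},\qquad\zeta\text{ in the cube},\quad z_{k,j}\ge0,\quad\sum_jz_{k,j}\le1. \tag{4}$$

Let $K$ consist of the vectors (4) for which $\zeta=(p,u,s)\in H$ and $\sum_jz_{k,j}=s_k$ for every finite $k$. This set is convex and bounded, and it is closed by the observation after Claim 1. Put
$$K_0=\{z\in K:z_{\infty,j}=0\ \ \forall j\},\qquad h_k(z)=\sum_{j\ge0}2^{-j}z_{k,j}\quad(k<\infty).$$
On $K$ we have $0\le h_k\le\sigma_k\le1$, and $h_k=0$ implies $\sigma_k=0$. Also $v+e_{\infty,j}\in K$ for every $v\in K_0$ and every $j$.

*Running maxima.* Let $a=(a_\alpha)$ be a real family, bounded above, indexed by a well-ordered set $I$. With $\sup\emptyset=0$, put
$$S_\alpha=\sup_{\beta\le\alpha}a_\beta^+,\qquad\mu_\alpha=S_\alpha-\sup_{\beta<\alpha}a_\beta^+\ge0.$$

**Claim 2** *We have $\sum_{\beta\le\alpha}\mu_\beta=S_\alpha$ and $\sum_\alpha\mu_\alpha=\sup_\alpha a_\alpha^+$. The mapping $a^+\mapsto\mu$ is continuous from $\ell_\infty(I)$ to $\ell_1(I)$. Let $a',S',\mu'$ be a second such triple. If $(w_\alpha)$ is positive and nonincreasing, and $(w_\alpha a_\alpha)$ and $(w_\alpha a'_\alpha)$ are bounded, then*

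$$\sum_\alpha w_\alpha(\mu_\alpha-\mu'_\alpha)(a_\alpha-a'_\alpha)\ge\sum_\alpha w_\alpha\mu_\alpha(S'_\alpha-a'_\alpha)\ge0. \tag{5}$$

*Proof of Claim 2* The first identity follows by transfinite induction, since $\sum_{\beta<\alpha}\mu_\beta=\sup_{\beta<\alpha}\sum_{\iota\le\beta}\mu_\iota$. The second follows by taking suprema. Each $\mu_\alpha$ and the total mass are Lipschitz functions of $a^+$. Continuity therefore follows from dominated convergence and the identity
$$\|\mu'-\mu\|_1=2\sum(\mu_\alpha-\mu'_\alpha)^++\sum\mu'_\alpha-\sum\mu_\alpha.$$

Put $\nu=\mu-\mu'$. Since $\mu_\alpha>0$ forces $a_\alpha=S_\alpha$, and likewise for $a'$,
$$\nu_\alpha(a_\alpha-a'_\alpha)=\nu_\alpha(S_\alpha-S'_\alpha)+\mu_\alpha(S'_\alpha-a'_\alpha)+\mu'_\alpha(S_\alpha-a_\alpha).$$
The last two terms are nonnegative. For the first term, the monotonicity of $w$ gives
$$\sum_\alpha w_\alpha\nu_\alpha\sum_{\beta\le\alpha}\nu_\beta=\frac12\sum_\alpha w_\alpha\nu_\alpha^2+\frac12\int_0^\infty\Big(\sum_{w_\alpha>t}\nu_\alpha\Big)^2dt\ge0.$$
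This proves Claim 2.

*Barriers.* Fix a finite $k$, and write $\sigma=\sigma_k$ and $h=h_k$. Let $g_1,\dots,g_r$ be continuous affine functions on $E$ that are nonnegative on $K$ and whose linear parts vanish at every $e_{\infty,j}$. Put $g=\min_ig_i$. Call $z\in K$ *free* if $h(z)=0$ or $g(z)\le\sigma(z)$.

**Claim 3** *There is a continuous monotone $B:E\to E^*$, with $\|Bz\|\le\mathrm{const}\,(1+\|z\|)$, that has the following properties.*

*(i) At a free point $z$, the value $Bz$ depends only on $\sigma(z),h(z),g_1(z),\dots,g_r(z)$, and $\|Bz\|\le\mathrm{const}\sqrt{h(z)}$.*

*(ii) If $v\in K_0$ is free, then for every $z\in E$,*

$$\liminf_{j\to\infty}\langle Bz-Bv,z-v-e_{\infty,j}\rangle\ge\Big[\min\{\sigma(z),g(z)-\sigma(z)\}+(1+\|\sigma\|)\operatorname{dist}(z,K)\Big]^+. \tag{6}$$

*Proof of Claim 3* Let $1/\kappa$ be the weight of $N_\infty$, and put $L=\kappa\sup_n\|f_n\|+1+\|\sigma\|+\|h\|$. Let $\Psi$ be the family of affine functions
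$$\psi=-\kappa f_n+f-\sup\nolimits_Kf,\qquad n\in\mathbb N,\quad f\in E^*,\quad\|f\|\le L.$$
Its supremum is $\rho=\sup_n(-\kappa f_n)+L\operatorname{dist}(\cdot,K)$. On $K$ we have $f_n\ge0$ and $f_n\to0$ pointwise. Hence

$$\rho=0\ \text{ on }K,\qquad\rho\ge(1+\|\sigma\|+\|h\|)\operatorname{dist}(\cdot,K). \tag{7}$$

In particular $\sigma+\rho\ge0$ and $h+\rho\ge0$ on $E$, and $h+\rho$ vanishes only at points of $K$ where $h=\sigma=0$. Moreover, for fixed $\psi\in\Psi$ and $v\in K_0$,

$$\psi(v+e_{\infty,j})\le-1\qquad\text{for all large }j. \tag{8}$$

Well-order $\Psi$. Form a well-ordered family $(\varphi_\alpha)$ of affine functions, arranged in consecutive blocks $n=1,2,\dots$. Block $n$ starts with the *light* functions
$$\frac hn-\frac{g_i}{n^2}\qquad(i=1,\dots,r),$$
and continues with the *heavy* functions
$$\frac hn-\frac\sigma{n^2}+\Big(1+\frac1n\Big)\psi\qquad(\psi\in\Psi).$$
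For a heavy index $\alpha$, write $\psi_\alpha$ for the corresponding $\psi$. Put $w_\alpha=n^{-2}$ on block $n$, and define

$$\lambda=\sup_\alpha\frac{\varphi_\alpha-w_\alpha\sigma}{1+w_\alpha},\qquad m=\sigma+\lambda,\qquad a_\alpha=\frac{\varphi_\alpha-\lambda}{w_\alpha}. \tag{9}$$

The $\varphi_\alpha$ are equi-Lipschitz and uniformly bounded at $0$, so $\lambda$ is finite and Lipschitz. Also $a_\alpha\le m$. Let $S(z)$ and $\mu(z)$ be associated with $a(z)$ as in Claim 2, and set
$$Bz=\sum_\alpha\mu_\alpha(z)\nabla\varphi_\alpha-\lambda(z)\sigma.$$

We first show that $\mu:E\to\ell_1(I)$ is continuous and has total mass $m$. Over the heavy indices of block $n$, the quotients defining $\lambda$ have supremum
$$\rho+\frac{n(h+\rho)-2\sigma-\rho}{n^2+1}.$$
Therefore $\lambda\ge\rho$ and $m\ge\sigma+\rho\ge0$. Fix $z_0\in E$.

**Case 1** Suppose $(h+\rho)(z_0)>0$. Then $\lambda(z_0)>\rho(z_0)$. In block $n$ we have $\varphi_\alpha\le\rho+O(1/n)$, uniformly on bounded sets. So, near $z_0$ and outside finitely many blocks, $a_\alpha<0$ and the quotients stay below $\lambda$ by a fixed amount. On the remaining blocks $w_\alpha$ is bounded away from zero, and
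$$a_\alpha-m=\frac{1+w_\alpha}{w_\alpha}\Big(\frac{\varphi_\alpha-w_\alpha\sigma}{1+w_\alpha}-\lambda\Big).$$
Thus, near $z_0$, we have $\sup_\alpha a_\alpha=m$ and $a^+$ is continuous into $\ell_\infty(I)$. By Claim 2, $\mu$ is continuous there and has mass $m$.

**Case 2** Suppose $(h+\rho)(z_0)=0$. Then $\sigma(z_0)=0$ and all $\varphi_\alpha(z_0)\le0$, so $\lambda$, $m$ and $\mu$ vanish at $z_0$. Together with Case 1, this shows that $\|\mu\|_1=m$ on all of $E$. Since $m$ is continuous, $\mu$ is continuous at $z_0$.

Hence $B$ is continuous and has at most linear growth. Substituting $\varphi_\alpha=\lambda+w_\alpha a_\alpha$ and $\sum\mu_\alpha=\sigma+\lambda$, and applying (5), we obtain

$$\langle Bz-By,z-y\rangle\ge(\lambda(z)-\lambda(y))^2+\sum_\alpha\mu_\alpha(z)\,w_\alpha\big(S_\alpha(y)-a_\alpha(y)\big)\ge0. \tag{10}$$

So $B$ is monotone.

Now let $y$ be free. For every heavy $\alpha$,

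$$w_\alpha\Big(\sup_{\beta<\alpha,\ \beta\text{ light}}a_\beta^+(y)-a_\alpha(y)\Big)\ge-\psi_\alpha(y)\ge0. \tag{11}$$

If $g(y)\le\sigma(y)$, this follows by comparison with the largest light function in the same block. If $h(y)=0$, it follows from $\sigma(y)=\lambda(y)=0$. In both cases the light indices alone give the supremum $\lambda(y)$. By (11), they also determine the running maximum and carry all the mass. This proves the first part of (i).

At such a point, $0\le\lambda\le h$ and $m\le2$. The light indices of block $n$ satisfy $a_\alpha\le nh$ and $\|\nabla\varphi_\alpha\|\le\mathrm{const}/n$. The first $n$ blocks therefore carry mass at most $nh(y)$, and
$$\|By\|\le\mathrm{const}\,\big(nh(y)+1/n\big)\qquad\forall n\ge1.$$
Optimizing in $n$ completes the proof of (i).

For (ii), note that $y=v+e_{\infty,j}$ is free and that $By=Bv$ by (i). By (10), (11), (8) and Fatou's lemma, the left side of (6) is at least the mass that $\mu(z)$ puts on the heavy indices.

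If no light index has positive mass at $z$, this heavy mass equals $m\ge\sigma+\rho$. Otherwise, some light index in some block $n$ has positive mass. The running maximum at the last light index of that block is then $nh-g-n^2\lambda$. The supremum of $a_\alpha$ over the heavy indices of the block is
$$nh-\sigma+(n^2+n)\rho-n^2\lambda.$$
These indices therefore carry mass at least $g-\sigma+\rho$. In both cases (7) gives (6). This proves Claim 3.

*The operator.* We apply Claim 3 in two ways.

1. For each $k\ge0$, take $\sigma_k$, $h_k$ and the single function $g_1=1$. This gives the barriers of the *first kind*.
2. Write $(Q\times Q)\setminus M$ as an at most countable union of sets $\{\ell_1>0,\dots,\ell_r>0\}\subset Q\times Q$. Here each $\ell_i$ is, up to sign, a coordinate minus a constant in $[0,1]$. For each such set take $\sigma_0$, $h_0$ and $g_i(z)=1+\ell_i(Pz,Rz)$. This gives the barriers of the *second kind*.

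Enumerate all these barriers as $B_1,B_2,\dots$. Choose $c_i>0$ with $c_i\|B_iz\|\le2^{-i}(1+\|z\|)$. Define
$$Tz=\sum2^{-n}e_n^*(z)e_n^*,\qquad A=T+\sum_ic_iB_i,$$
where the sum defining $T$ runs over the singletons corresponding to $p$ and over all the infinite cells. Then $A$ is continuous, monotone and bounded on bounded sets.

For $0<\eta\le1$, let $q_k(\eta)$ be the point of the polygonal line through $e_{k,0},e_{k,1},\dots$ at which $h_k=\eta$. Put $q_k(0)=0$. The curve $q_k$ is continuous on $(0,1]$, and each of its coordinates is continuous on $[0,1]$. For $0<\tau\le1$ set
$$v(x)=J(\gamma(t(x)),s(x))+\sum_{k\ge0}q_k(\eta_k(x)),\qquad b(x)=Av(x),$$
$$G_\tau(x,u)=J(x,u,\mathbf 1)+\sum_{k\ge0}q_k(\max\{\eta_k(x),\tau\}).$$
The series converge uniformly. So $G_\tau:X\times Q\to Y$ is continuous, and $RG_\tau(x,u)=u$. The points $v(x)$, and the points $G_\tau(x,u)$ with $(x,u)\in M$, belong to $K_0$ and are free for every barrier.

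*Proof of (b).* By Claim 3(i), the $k$-th barrier of the first kind has the form $\Phi_k(h_k(z))$ at its free points, where $\Phi_k(0)=0$ and $\Phi_k$ is continuous at $0$. It is also continuous on $(0,1]$, as one sees by evaluating the barrier along the continuous curve $J(x,u,\mathbf 1)+\sum_lq_l(\eta)$ for a fixed $(x,u)\in M$.

Each barrier of the second kind vanishes at $v(x)$. At $G_\tau(x,u)$ it is $O(\sqrt\tau)$, uniformly for $(x,u)\in M$. Finally, $T$ involves only $P$ and the coordinates from the infinite cells.

It follows that each term in the series for $Av(x)$ is continuous in $x$. Each is also the limit, as $\tau\to0$ and uniformly on $M$, of the corresponding term for $AG_\tau(x,u)$. The series defining $A$ converge uniformly on $K$. Hence $b$ is continuous, and (b) holds with $G=G_\tau$ for small $\tau$.

*Proof of (a) and (c).* Let $\beta_i(z)$ denote the right side of (6) for $B_i$. For a barrier of the first kind, $\beta_i(z)\ge\operatorname{dist}(z,K)$, because $0\le\sigma_k\le1$ on $K$.

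Let $z$ be an $\varepsilon$-solution of $(A-b(x),Y)$, and write $v=v(x)$. Test the inequality at $y=v+e_{\infty,j}\in K$ and let $j\to\infty$. We have $\langle T(z-v),e_{\infty,j}\rangle\to0$. Every barrier contributes a nonnegative term, since $B_iv=B_iy$. So (6) and Fatou's lemma give

$$\langle T(z-v),z-v\rangle+\sum_ic_i\beta_i(z)\le\varepsilon\big(1+\operatorname{diam}K+\operatorname{dist}(z,K)\big). \tag{12}$$

The point $v$ is a solution by the definition of $b$. If $z$ is any solution, then (12) with $\varepsilon=0$ shows that $z\in K$ and that $z_{k,j}=v_{k,j}$ for all $k\le\infty$ and all $j$. Hence $\sigma_k(z)=s_k(x)$ for every finite $k$. By (3), and because a point of $Z$ is determined by $s$, we get $z=v$. This proves (a). Since $Pv(x)=x$, it also shows that $b$ is injective, and hence an embedding.

Suppose that (c) fails for some $\delta>0$. Then there are $x_n\to x$ and $\varepsilon_n$-solutions $z_n$ of $(A-b(x_n),Y)$ with
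$$\varepsilon_n\to0,\qquad\operatorname{dist}((x_n,Rz_n),M)\ge\delta.$$
Apply (12) at the parameter $x$, with $\varepsilon=\varepsilon_n+\|b(x_n)-b(x)\|$. We obtain first $\operatorname{dist}(z_n,K)\to0$, and then $Pz_n\to x$ and $\beta_i(z_n)\to0$ for each $i$.

Since $H$ is compact, a subsequence of $(Pz_n,Rz_n,(\sigma_k(z_n))_k)$ converges to some $(x,u,s)\in H$. The barriers of the first kind give $\min\{s_k,1-s_k\}\le0$, so every $s_k$ is $0$ or $1$. If $s_0=0$, then $(x,u)\in M$ by (3). If $s_0=1$, then each barrier of the second kind gives $\min_i\ell_i(x,u)\le0$, and again $(x,u)\in M$. This contradicts the choice of $z_n$. □

We write $\dim$ for covering dimension. By Alexandroff's theorem [6, Theorem 3.2.10], a normal space $\Omega$ has $\dim\Omega\le d$ if and only if every continuous map from a closed subset of $\Omega$ to the sphere $S^d$ extends continuously to $\Omega$.

**Theorem 2.2** *Assume (N). Let $d\ge0$ be an integer and $D=[-1,1]^{d+1}$. There are a continuous monotone $A:E\to E^*$, bounded on bounded sets, and a homeomorphic embedding $b:D\to E^*$ such that every $(A-b(x),Y)$ has exactly one solution, and the following are equivalent for every normal space $\Omega$.*

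*(i) $\dim\Omega\le d$.*

*(ii) For every continuous $\xi:\Omega\to D$ and every $\varepsilon>0$, there is a continuous $z:\Omega\to Y$ with $\|Az(\omega)-b(\xi(\omega))\|\le\varepsilon$ for all $\omega$.*

*(iii) For every continuous $\xi:\Omega\to D$, the family $A-b(\xi(\omega))$ has property (P).*

*In particular, the family $A-b(x)$, $x\in D$, fails (P).*

*Proof* Use the maximum norm $|\cdot|$ on $\mathbb R^{d+1}$, and identify $D$ affinely with a face of $Q$. Apply Theorem 2.1 with $X=D$ and

$$M=\{(tu,u):0\le t\le1,\ u\in\partial D\}. \tag{13}$$

Keep only the $d+1$ relevant coordinates of $R$.

Assume (i), and take $G$ from Theorem 2.1(b). By compactness there is $\delta\in(0,1)$ such that $\|AG(x,u)-b(x)\|<\varepsilon$ whenever $|x|\le\delta$ and $u\in\partial D$. Extend $\xi/|\xi|$ from the closed set $\{|\xi|\ge\delta\}$ to a continuous $u:\Omega\to\partial D$. On that closed set $(\xi,u)\in M$. Hence $z=G(\xi,u)$ satisfies (ii). Clearly (ii) implies (iii).

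Assume (iii). Let $F\subset\Omega$ be closed, and let $\xi_0:F\to\partial D$ be continuous. Extend it to $\xi:\Omega\to D$ by Tietze's theorem. Take a continuous $\varepsilon$-solution $z$, and put $U=Rz$. If $\varepsilon$ is small, Theorem 2.1(c) provides, for each $\omega$, a point $(tu,u)\in M$ with
$$|\xi(\omega)-tu|<\tfrac14,\qquad|U(\omega)-u|<\tfrac14.$$
Thus $|U|>3/4$ everywhere. On $F$ we have $t>3/4$, and so $|\xi-U|<3/4$.

Choose a continuous $\chi:\Omega\to[0,1]$ that equals $1$ on $F$ and vanishes where $|\xi-U|\ge3/4$. The map $U+\chi(\xi-U)$ has no zero, and its normalization extends $\xi_0$. This proves (i).

For $\Omega=D$, $F=\partial D$ and $\xi$ the identity, the same argument would turn (P) into a retraction of $D$ onto $\partial D$. This proves the last assertion. □

**Remark 2.3** Let $E$ be Fréchet smooth, and let $Y$ be bounded and not weakly compact. The family $A(x,y)=Ay-b(x)$ of Theorem 2.2 satisfies every hypothesis of [8, Theorem 2.1]. It is equi-continuous, the infimum in (2) is zero and is attained at $v(x)$, and any constant initial mapping is admissible for a sufficiently large $\varepsilon$.

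In the notation of [8], the perturbation has norm at most $p\varepsilon\lambda^{-p}(\operatorname{diam}Y)^{p-1}$, so letting $\lambda\to\infty$ would give (P). That theorem is therefore false as stated, already for the parameter space $[-1,1]$. Its proof uses (2) for the perturbed operators $A_n$, although (2) is assumed only for the original family.

**Remark 2.4** For bounded $Y$, condition (N) cannot be omitted, and $A$ cannot be made uniformly continuous on $Y$. To see this, let $A$ be continuous and monotone, let $b$ be continuous on a compact metric space, and suppose that each $(A-b(x),Y)$ has a solution $v(x)$. Then (P) holds in both of the following cases.

First, suppose $A$ is uniformly continuous on $Y$. Given $\eta>0$, monotonicity and a sufficiently fine partition of unity yield $z(x)=\sum\chi_i(x)v(x_i)$ with $\langle Ay-b(x),z(x)-y\rangle\le\eta$ for all $y\in Y$. Replacing $y$ by $z+t(y-z)$ gives
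$$\langle A(z+t(y-z))-b(x),z-y\rangle\le\eta/t.$$
Choose $t$ small, and then $\eta$ small.

Second, suppose $Y$ is weakly compact. Its closed span has an equivalent locally uniformly rotund norm $|\cdot|$ by [13]. By the existence theorem for monotone equilibrium problems on compact convex sets [3], applied in the weak topology, there is $z=z(x)\in Y$ with
$$\langle Az-b(x),z-y\rangle+\eta|z|^2\le\eta|y|^2\qquad\forall y\in Y.$$
This is an $\varepsilon$-solution if $\eta$ is small. Test the inequalities for $z=z(x)$ and $z'=z(x')$ at their midpoint and add them. This gives
$$\eta\big(2|z|^2+2|z'|^2-|z+z'|^2\big)\le\langle b(x)-b(x'),z-z'\rangle,$$
so $z(\cdot)$ is continuous.

**Remark 2.5** Property (P) is not local in the parameter. Apply Theorem 2.1 to the unit circle $X\subset\mathbb C$ and $M=\{(u^2,u):|u|=1\}$. By (b), property (P) holds over every proper closed arc. It fails over the whole circle: by (c), a continuous $\varepsilon$-solution with small $\varepsilon$ would give a loop $Rz$ in $\mathbb C\setminus\{0\}$ whose square has winding number one.

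**Open question.** *Can the embedding $b$ in Theorem 2.2 be chosen affine?*

## 3 Application to Nash equilibrium problems

Theorem 3.1 of [8] asserts that a monotone game with one noncompact strategy set has an equilibrium after arbitrarily small perturbations. We show that, even for a player whose best response is always unique, this can depend on the number of opponents.

A distinguished player chooses $y\in Y$, and $k\ge1$ opponents choose the coordinates of $x\in[-1,1]^k$. Take $A$, $b$, $R$ and $D$ from Theorem 2.2 and its proof. The distinguished player has the operator
$$A_0(y,x)=Ay-b(\xi(x)),$$
where $\xi:[-1,1]^k\to D$ is continuous. Opponent $i$ has a continuous operator $A_i:Y\times[-1,1]^k\to\mathbb R$. We call $(y,x)$ an *$\varepsilon$-equilibrium* if each player's strategy is an $\varepsilon$-solution of that player's variational inequality, the other strategies being fixed.

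**Theorem 3.1** *Let $Y$ be bounded, closed, convex and not weakly compact, and let $d\ge0$.*

*(a) Suppose $k\le d$. Then for every $\varepsilon>0$, each game of the above form has an exact equilibrium after a suitable constant of norm at most $\varepsilon$ is added to $A_0$.*

*(b) Suppose $k=d+1$. Let $\xi$ be the identity and $A_i(y,x)=x_i+(Ry)_i$. Then every player always has exactly one best response, but for some $\varepsilon>0$ there is no $\varepsilon$-equilibrium. In particular, no perturbations of norm at most $\varepsilon$ produce an equilibrium.*

*Proof* (a) Since $\dim[-1,1]^k\le d$, Theorem 2.2 gives a continuous $z:[-1,1]^k\to Y$ with $\|A_0(z(x),x)\|\le\varepsilon$ for all $x$. By Brouwer's theorem, the variational inequality for the continuous field $x\mapsto(A_i(z(x),x))_{i=1}^k$ has a solution $\bar x$ in the cube. Then $(z(\bar x),\bar x)$ is an equilibrium once the constant $-A_0(z(\bar x),\bar x)$ is added to $A_0$.

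(b) The best response of the distinguished player is unique by Theorem 2.2. That of opponent $i$ is the point of $[-1,1]$ nearest to $-(Ry)_i$.

Suppose that $(y_n,x_n)$ are $\varepsilon_n$-equilibria with $\varepsilon_n\to0$. By Theorem 2.1(c) and (13), a subsequence of $(x_n,Ry_n)$ converges to $(tu,u)$, where $u\in\partial D$ and $0\le t\le1$. In the limit, the inequalities of the opponents become
$$(tu_i+u_i)(tu_i-r)\le0\qquad\forall r\in[-1,1],\quad i=1,\dots,d+1.$$
Taking $r=-u_i$ gives $(1+t)^2u_i^2\le0$ for every $i$. This contradicts $u\in\partial D$. □

When $E$ is Fréchet smooth, the game in (b) satisfies all the hypotheses of [8, Theorem 3.1]. For $d=0$ it is a counterexample with two players.
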